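\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\Ac{\mathcal{A}}\def\Bc{\mathcal{B}}\def\Dc{\mathcal{D}}\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}\def\Hc{\mathcal{H}}\def\Jc{\mathcal{J}}\def\Kc{\mathcal{K}}
\def\Lc{\mathcal{L}}\def\Mc{\mathcal{M}}\def\Nc{\mathcal{N}}\def\Oc{\mathcal{O}}
\def\Pc{\mathcal{P}}\def\Sc{\mathcal{S}}\def\Zc{\mathcal{Z}}
\def\eps{\varepsilon}\def\1{\mathbf{1}}

\begin{document}

\title{Sharp Uniqueness Classes and Traces at Infinity\\ for a Logistic Harvesting Problem with Delayed Renewal}
\author{Claude}
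\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the harvesting problem of Kharroubi, Lim and Ly Vath, in which a logistic population is sold at a random price and renewed with a delay. Its value function is known to be the only viscosity solution of the dynamic programming equations with quartic growth in the population and the prices. We replace this growth condition by a sharp one. For bounds that are products of a function of the population size $r$ and a function of the log-price, the threshold in $r$ is the scale density of the logistic diffusion, which grows exponentially, and the threshold in the price is T\"acklind's integral test. We then classify, with no upper bound at all, the solutions that are continuous between renewal dates and equal to the cash plus a nonnegative function of the other variables. Each of them is determined by a family of Radon measures, its trace at $r=\infty$. The value function is the one with zero trace, so in this class no growth condition in the prices is needed.
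\end{abstract}

\noindent{\bf MSC Classification (2020): 93E20, 49L25, 35A02, 35K86, 92D25}

\section{Introduction}

The owner of a forest or of a fish stock has to decide when to harvest and how much to restore. Growth and prices are uncertain, and what is planted today can be cut only later. Kharroubi, Lim and Ly Vath \cite{KLL} model this by an impulse control problem. The population follows a logistic diffusion, harvests take effect at once, and renewal orders are placed at fixed dates and delivered with a delay. In practice the value function $v$ is computed from a system of quasi-variational inequalities, so one has to know which solution of this system is $v$.

The main theorem of \cite{KLL} states that $v$ is the only viscosity solution $w$ such that
\begin{equation}\label{quartic}
x\;\le\; w\;\le\; x+C(1+r^4+p^4+q^4).
\end{equation}
Here $x$ is the cash, $r$ the population size, $p$ the selling price and $q$ the renewal price. Viscosity characterizations for other problems with delay are given in \cite{BP,GKL}. The general comparison theorems for impulse control in \cite{Sey,Per} are also set in classes of polynomial growth. We know of no earlier result saying how far \eqref{quartic} can be relaxed, or what the other solutions are.

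Much more is known for linear equations. For the heat equation, T\"acklind \cite{Tac} found the exact uniqueness classes, and Widder \cite{Wid} showed that nonnegative solutions need no growth condition. For a one-dimensional diffusion that can enter from infinity, uniqueness holds for sublinear growth in the natural scale and fails for linear growth \cite{ET,BX,CL}. Under intrinsic ultracontractivity or related assumptions, nonnegative solutions are represented by measures on a Martin boundary \cite{Mur,MM}. The harvesting problem combines both behaviours, since the log-price is a Brownian motion with drift and the logistic diffusion enters from infinity. It is also nonlinear, nonlocal and degenerate.

We prove two theorems. Both involve the scale density of the population,
\begin{equation}\label{S}
S(r)=r^{-\kappa\lambda}e^{\kappa r},\qquad \kappa=2\eta/\gamma^2,
\end{equation}
where $\eta,\lambda,\gamma$ are the parameters of the logistic equation \eqref{dyn}.

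Theorem \ref{T1} uses the same notion of solution as \cite{KLL}, so solutions may be discontinuous and may depend on $x$ in any way. It concerns bounds of the form $|w-x|\le C\phi(r)e^{|y|h(|y|)}$, where $y$ is a normalized log-price and $h$ is nondecreasing. Uniqueness holds if $\phi=o(S)$ and $\int^\infty 1/h=\infty$. For classes containing \eqref{quartic}, it fails if $\liminf\phi/S>0$ or $\int^\infty1/h<\infty$.

Theorem \ref{T2} drops the upper bound. It concerns the solutions $w=x+u$, where $u$ is nonnegative, independent of $x$, and continuous between renewal dates. As $r\to\infty$, the ratio $u/S(r)$ converges to a measure in time and price, and this trace determines $w$. The value function has zero trace. The possible traces are characterized by a backward recursive condition, and they include all continuous families of measures with a common compact support. The idea of classifying the solutions of a nonlinear equation by a trace comes from semilinear elliptic theory \cite{MV}.

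The key to Theorem \ref{T2} is that all these solutions, however large, satisfy
\[
0\;\le\;-\Lc u\;\le\;\eta(p+c_1)\,r(r+\lambda),
\]
where $\Lc$ is the generator of the uncontrolled system and $c_1$ is the proportional harvesting cost. To prove this inequality of Lewy--Stampacchia type, we carry the equation from the state after a harvest back to the state before it. This idea is taken from the regularity theory of \cite{GW,CG}, where it is combined with a Lipschitz bound on the value function. We have no such bound, and use instead the first order condition for the size of the harvest. It follows that each of these solutions differs from a nonnegative solution of the linear equation by at most a fixed polynomial.

Section \ref{sec2} recalls the model and Section \ref{sec3} states the results. Section \ref{sec4} gives examples showing that they are sharp. The remaining proofs are in Section \ref{sec5}.

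\section{Problem formulation}\label{sec2}

\subsection{The control problem}

The model is that of \cite{KLL}. Let $B$ and $W$ be independent Brownian motions, and let $\eta,\lambda,\gamma,\mu,\sigma,\rho,\varsigma$, $c_1,c_2,c_3,K,T$ be positive constants. Put $b(r)=\eta r(\lambda-r)$. Between interventions, the population $R$, the selling price $P$ and the renewal price $Q$ satisfy
\begin{equation}\label{dyn}
dR_t=b(R_t)dt+\gamma R_tdB_t,\qquad dP_t=P_t(\mu dt+\sigma dW_t),\qquad dQ_t=Q_t(\rho dt+\varsigma dW_t).
\end{equation}
Fix integers $0\le m<n$, a constant $g_0\ge0$ and a nondecreasing Lipschitz function $g:\R_+\to\R_+$, and set $t_i=iT/n$. The manager observes $(B,W)$ and acts in two ways.
\begin{itemize}
\item Along a sequence of stopping times she harvests. A harvest of size $a\ge0$ lowers $R$ by $a$ and adds $(P-c_1)a-c_2$ to her cash $X$.
\item At each date $t_i$, $1\le i\le n$, she orders a quantity $e_i\in[0,K]$ and pays $(Q_{t_i}+c_3)e_i$. At the same date $R$ increases by $g_0+g(e_{i-m})\1_{i>m}$.
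\end{itemize}
A strategy is admissible if $R$ stays nonnegative and $\E[(X_T)^-]<\infty$. The state $Z=(X,R,P,Q)$ takes values in $\Zc=\R\times\R_+\times(0,\infty)^2$. Its liquidation value at $z=(x,r,p,q)$ is $L(z)=\max\{x,\,x+(p-c_1)r-c_2\}$.

\subsection{Value function and reduced variables}

For $t\in[t_k,t_{k+1})$, the pending orders form a vector $d=(e_i)_{(k-m)^+<i\le k}$ in $D_k=[0,K]^{\min(k,m)}$. On the sets $\Dc_k=[t_k,t_{k+1})\times\Zc\times D_k$, $0\le k<n$, the value function is
\[
v(t,z,d)=\sup\E[L(Z_T)].
\]
The supremum runs over the admissible strategies started from $z$ at time $t$ with pending orders $d$. We call a function $w$ \emph{additive} if $w-x$ does not depend on $x$. Clearly $v$ is additive.

Both prices are driven by $W$, so we replace $(p,q)$ by the variables $(y,\iota)\in\R^2$ given by
\[
p=e^{(\mu-\sigma^2/2)t+\sigma y},\qquad q=e^{(\rho-\varsigma^2/2)t+\varsigma y+\iota}.
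\]
Along the dynamics, $y$ is a standard Brownian motion and $\iota$ is constant. We write $\theta=(\iota,d)\in\Theta_k=\R\times D_k$ and keep $p,q$ as abbreviations. The space-time generator of \eqref{dyn} becomes
\[
\Lc=\partial_t+\tfrac12\partial^2_{yy}+\Ac,\qquad
\Ac f=b(r)\partial_rf+\tfrac12\gamma^2r^2\partial_{rr}^2f=\tfrac12\gamma^2r^2S\,\partial_r\big(S^{-1}\partial_rf\big).
\]
It contains no derivative in $x$ or $\theta$. The uncontrolled population started from $r$ is
\begin{equation}\label{flow}
R^r_s=\frac{r\Ec_s}{1+\eta r\int_0^s\Ec_tdt},\qquad \Ec_s=e^{(\eta\lambda-\gamma^2/2)s+\gamma B_s}.
\end{equation}

\section{PDE characterization}\label{sec3}

\subsection{The PDE system}

All functions $w$ below are extended by $w(T,z,d)=L(z)$. The harvesting and renewal operators are
\begin{align*}
\Hc w(t,z,d)&=\sup_{0\le a\le r}w\big(t,x+(p-c_1)a-c_2,\,r-a,\,p,q,d\big),\\
\Nc_kw(z,d)&=\sup_{0\le e_k\le K}w\big(t_k,x-(q+c_3)e_k,\,r+g_0+g(e_{k-m})\1_{k>m},\,p,q,d'\big).
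\end{align*}
In the second line $d\in D_{k-1}$, and $d'\in D_k$ is obtained from $d$ by adding $e_k$ and, if $k>m$, removing $e_{k-m}$. With $\Jc_kw=\max\{\Nc_kw,\Hc\Nc_kw\}$, the system of \cite{KLL} reads, for $0\le k<n$,
\begin{align}
-\Lc w&=0&&\text{on }\Dc_k\cap\{r=0\},\label{E0}\\
\min\{-\Lc w,\;w-\Hc w\}&=0&&\text{on }\Dc_k\cap\{r>0\},\label{E1}\\
w(t_{k+1}^-,\cdot)&=\Jc_{k+1}w&&\text{on }\Zc\times D_k.\label{E2}
\end{align}
For $w$ locally bounded on each $\Dc_k$, let $w^*$ and $w_*$ be its upper and lower semicontinuous (u.s.c.\ and l.s.c.) envelopes within $\Dc_k$. Let $w^*(t_{k+1}^-,\cdot)$ and $w_*(t_{k+1}^-,\cdot)$ be its upper and lower limits from $\Dc_k$, taken in all variables.

\begin{Definition}\label{def}
The function $w$ is a viscosity subsolution if, for each $k$, the following hold.
\begin{enumerate}[(i)]
\item Whenever $\varphi$ is smooth and $w^*-\varphi$ has a local maximum relative to $\Dc_k$ at some point, we have at this point $-\Lc\varphi\le0$ if $r=0$, and $\min\{-\Lc\varphi,w^*-\Hc w^*\}\le0$ if $r>0$.
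\item $w^*(t_{k+1}^-,\cdot)\le\Jc_{k+1}w^*$.
\end{enumerate}
Supersolutions are defined with $w_*$, local minima and the reverse inequalities. A viscosity solution is both a subsolution and a supersolution.
\end{Definition}

This is the definition of \cite{KLL}, in the usual equivalent form with local extrema. We take the pending orders in $[0,K]$, the only values that can occur, and we read the subsolution inequality at $T$ with $w^*$, as at the other dates. From \cite{KLL} we use only the following statement, and not the uniqueness proved there.

\begin{Theorem}[{\cite[Proposition 3.2 and Theorem 3.2]{KLL}}]\label{T0}
The function $v$ is a viscosity solution of \eqref{E0}--\eqref{E2}. It is continuous on each $\Dc_k$ and satisfies \eqref{quartic}.
\end{Theorem}

\subsection{Sharp uniqueness classes}

Put $h_0=1+4\max(\sigma,\varsigma)$. Let $\phi$ and $h$ be continuous functions on $\R_+$, with $\phi(r)\ge1+r^4$, $h\ge h_0$ and $h$ nondecreasing, and set
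\[
\Phi(r,y)=\phi(r)\,e^{|y|h(|y|)}.
\]
We write $C(\theta)$ for an arbitrary positive continuous function of $\theta$. The lower bounds on $\phi$ and $h$ ensure that \eqref{quartic} implies $|w-x|\le C(\theta)\Phi$.

\begin{Theorem}[Sharp viscosity characterization]\label{T1}
(i) Suppose that
\begin{equation}\label{sharp}
\lim_{r\to\infty}\frac{\phi(r)}{S(r)}=0\qquad\text{and}\qquad\int_1^\infty\frac{d\ell}{h(\ell)}=\infty.
\end{equation}
Then every subsolution $w\le x+C(\theta)\Phi$ satisfies $w\le v$, and every supersolution $w\ge x-C(\theta)\Phi$ satisfies $w\ge v$. In particular $v$ is the only viscosity solution with a bound $|w-x|\le C(\theta)\Phi$.

(ii) If $\liminf_{r\to\infty}\phi(r)/S(r)>0$ or $\int_1^\infty d\ell/h(\ell)<\infty$, there are infinitely many viscosity solutions with a bound $x\le w\le x+C(\theta)\Phi$.
\end{Theorem}

Thus \eqref{sharp} is necessary and sufficient for uniqueness whenever $\phi/S$ has a limit in $[0,\infty]$. The choice $\phi=1+r^4$, $h=h_0$ already contains the uniqueness theorem of \cite{KLL}.

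\subsection{Classification by the trace at infinity}

Let $\Sc$ be the set of additive viscosity solutions $w=x+u$ such that $u$ is nonnegative and continuous on each $\Dc_k$. No upper bound is imposed. By Theorem \ref{T0}, $v\in\Sc$. We view $u$ as a function of $(t,r,y,\theta)$ and put $\Oc_k=(t_k,t_{k+1})\times(0,\infty)\times\R$.

\begin{Proposition}\label{LS}
Let $x+u$ be a continuous additive solution of \eqref{E0}--\eqref{E1} on $\Dc_k$. For each $\theta$,
\[
0\le-\Lc u\le\eta(p+c_1)\,r(r+\lambda)\quad\text{on }\Oc_k
\]
in the viscosity sense. Moreover $u(\cdot,\theta)$ belongs to the parabolic Sobolev space $W^{1,2}_{\ell,\rm loc}(\Oc_k)$ for all $\ell<\infty$. In particular $\partial_ru(\cdot,\theta)$ is continuous on $\Oc_k$.
\end{Proposition}

We now define the kernel attached to $r=\infty$. Let $A_s=\int_0^s\Ec_t^{-1}dt$. For $s>0$, set
\begin{gather*}
F(s,r)=\P(\eta rA_s\ge1),\qquad\Lambda(s,r)=\kappa\int_0^rS(r')F(s,r')dr',\\
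\Kc(s,r,y)=\partial_s\Lambda(s,r)\,\frac{e^{-y^2/2s}}{\sqrt{2\pi s}},
\end{gather*}
and let these functions vanish for $s\le0$. Lemma \ref{kernel} shows that $\Kc$ is well defined, continuous and nonnegative.

Let $G\ge0$ be a continuous function of $(r,y,\theta)$, and let $\nu=(\nu^\theta)_{\theta\in\Theta_k}$ be a family of nonnegative Radon measures on $I_k=(t_k,t_{k+1}]\times\R$. On $\Oc_k\times\Theta_k$ we define
\begin{align*}
\Pc G(t,r,y,\theta)&=\E\big[G(R^r_{t_{k+1}-t},\,y+W_{t_{k+1}-t},\,\theta)\big],\\
\Kc\nu(t,r,y,\theta)&=\int_{I_k}\Kc(s-t,r,y'-y)\,\nu^\theta(ds,dy').
\end{align*}
We call $\nu$ \emph{compatible} with $G$ if $\Pc G+\Kc\nu$ is finite and has a continuous extension to $\overline{\Oc}_k\times\Theta_k$ which equals $G$ at $t=t_{k+1}$. This condition involves only the linear equation.

For $w\in\Sc$ we put $G_k=\Jc_{k+1}w-x$. This function is continuous and nonnegative, and it is determined by $w(t_{k+1},\cdot)$.

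\begin{Theorem}[Classification]\label{T2}
(i) Let $w=x+u\in\Sc$. For all $k$ and $\theta$, the limit
\[
\nu_k^\theta=\lim_{r\to\infty}\frac{u(t,r,y,\theta)}{S(r)}\,dt\,dy
\]
exists in the vague topology of Radon measures on $I_k$. We call $(\nu_k)_{0\le k<n}$ the trace of $w$. Each $\nu_k$ is compatible with $G_k$, and
\begin{equation}\label{sandwich}
0\;\le\; u-\Pc G_k-\Kc\nu_k\;\le\; C(t_{k+1}-t)(1+p)(r+r^2)\quad\text{on }\Oc_k\times\Theta_k,
\end{equation}
where $C$ depends only on the parameters of the model.

(ii) For $w,w'\in\Sc$ with traces $\nu,\nu'$, we have $w\le w'$ if and only if $\nu_k^\theta\le\nu_k'^{\,\theta}$ for all $k,\theta$. In particular the trace determines the solution, and $v$ is the only element of $\Sc$ with zero trace.

(iii) Suppose that $w$ is given on $[t_{k+1},T]$ and has there the properties defining $\Sc$. For every $\nu_k$ compatible with $G_k$, there is exactly one extension of $w$ to $[t_k,T]$ which has these properties and has trace $\nu_k$ on $I_k$. Thus $\Sc$ is in bijection with the sequences $\nu_{n-1},\dots,\nu_0$ of successively compatible families.

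(iv) Suppose that for each $k$ the map $\theta\mapsto\nu_k^\theta$ is weakly continuous, and that these measures are carried by a compact subset of $I_k$ independent of $\theta$. Then $(\nu_k)$ is the trace of an element of $\Sc$.
\end{Theorem}

Parts (i) and (ii) give a criterion which is local in the prices.

\begin{Corollary}\label{cor}
A solution $x+u\in\Sc$ equals $v$ if and only if
\[
\liminf_{r\to\infty}\frac1{S(r)}\int_Ju(t,r,y,\theta)\,dt\,dy=0
\]
for all $k$, all $\theta$ and all compact sets $J\subset I_k$.
\end{Corollary}

We do not classify the solutions that are not additive. For these we only have Theorem \ref{T1}.

\section{Examples}\label{sec4}

In all three examples $w=v$ on $[t_1,T]$. We use Theorem \ref{T2} and Lemma \ref{kernel}, whose proofs do not depend on this section. Since $v$ has zero trace, the zero family is compatible with $G_0$, and $x+\Pc G_0\le v$.

\paragraph{Example 1: critical growth in the population.} Let $\nu_0^\theta=\eps\,ds\,dy$ with $\eps>0$. Then $\Kc\nu_0=\eps\Lambda(t_1-t,r)$ is continuous and vanishes at $t_1$, so $\nu_0$ is compatible with $G_0$. We obtain distinct solutions $w_\eps\in\Sc$ with
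\[
x\le w_\eps\le v+\eps\Lambda(t_1,r)+C(1+p)(r+r^2).
\]
Since $\Lambda(t_1,r)\sim S(r)$ as $r\to\infty$, this proves Theorem \ref{T1}(ii) when $\liminf\phi/S>0$.

\paragraph{Example 2: quartic growth at every date.} Let $\nu_0^\theta$ be the Dirac mass at $(t_1,0)$. By \eqref{sandwich} and Lemma \ref{kernel}(ii), the corresponding solution $w\ne v$ satisfies
\[
x\le w\le x+C_t(1+r^4+p^4+q^4),
\]
with $C_t$ locally bounded on each $[t_k,t_{k+1})$. So it is essential that the constant in \eqref{quartic} be uniform in time.

\paragraph{Example 3: fast growth in the price.} Suppose that $\int_1^\infty1/h<\infty$. By T\"acklind's theorem \cite{Tac}, the equation $\partial_tU+\frac12\partial^2_{yy}U=0$ has a classical solution $U\not\equiv0$ on $[0,t_1]\times\R$ with $U(t_1,\cdot)=0$ and $|U|\le Ce^{|y|h(|y|)}$. Extend $U$ by zero for $t>t_1$.

As $U$ depends on neither $x$ nor $r$, the functions $v\pm\eps U$ are solutions for $\eps>0$. Their maximum $v+\eps|U|$ is a subsolution. Hence
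\[
w=v+\eps|U|\1_{\mathbb Q}(t)
\]
is a viscosity solution, because $w^*=v+\eps|U|$ and $w_*=v$. This completes the proof of Theorem \ref{T1}(ii).

Both $v+\eps U$ and $w$ are additive and satisfy the limit condition of Corollary \ref{cor}. Therefore neither the sign condition nor continuity can be removed from that corollary.

\section{Proof of the main results}\label{sec5}

We fix $k$ until Section \ref{end}, except in the proof of Theorem \ref{T1}(i). The letters $c,C$ denote positive constants which may change from line to line.

\subsection{Preliminaries}

A function of $(t,r,y)$, $r>0$, is called \emph{harmonic} if it is smooth and solves $\Lc H=0$. In the variable $\log r$, the operator $\Lc$ has constant nondegenerate second order coefficients, and its drift is bounded with all its derivatives on each set $\{r\le N\}$. We use the following classical facts (see \cite{Lie}, and \cite{AS} for (F3)). We also use (F1) and (F2) for one-dimensional diffusions.

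\begin{enumerate}[(F1)]
\item A locally bounded family of harmonic functions is locally bounded in $C^\infty$. The estimates at time $t$ involve only times $\ge t$. In the variable $\log r$ they are uniform on $\{r\le N\}$.
\item On a bounded box away from $r=0$, the Dirichlet problem with continuous terminal and lateral data has a harmonic solution. Continuous viscosity sub- and supersolutions of $-\Lc H=0$ can be compared with it. Hence continuous viscosity solutions are harmonic. So are locally bounded Borel functions that have the mean value property at the exit times of the diffusion from small boxes.
\item (Harnack inequality.) Let $H\ge0$ be harmonic on $(t_k,\infty)\times(0,\infty)\times\R$. For $t>t_k$ and $N>0$, there is $C$ such that $H(s,r,y)\le Ce^{C(\log^2r+y^2)}$ whenever $t\le s\le T$ and $r\le N$.
\end{enumerate}

The operator $\Hc$ is monotone and sublinear. It preserves upper and lower semicontinuity, as one sees by writing $a=\vartheta r$ with $\vartheta\in[0,1]$. On additive functions $\Hc(x+u)=x+\Mc u$, where
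\[
\Mc u(r)=\sup_{0\le r'\le r}\{u(r')+(p-c_1)(r-r')\}-c_2
\]
and the other variables are fixed. Merging two harvests gives $\Mc\Mc u\le\Mc u-c_2$.

A u.s.c.\ subsolution of \eqref{E0}--\eqref{E1} satisfies
\begin{equation}\label{sub}
\min\{-\Lc w,\,w-\Hc w\}\le0\quad\text{in the viscosity sense on }\{r\ge0\}.
\end{equation}
An l.s.c.\ supersolution satisfies
\begin{equation}\label{sup}
-\Lc w\ge0\ \text{ in the viscosity sense on }\{r\ge0\},\qquad w\ge\Hc w\ \text{ everywhere on }\{r>0\}.
\end{equation}
To see the last inequality, note that each point $\xi$ is a limit of points $\xi_j$ at which $w$ can be touched from below and $w(\xi_j)\to w(\xi)$, and that $\Hc w$ is l.s.c.

If $w$ is additive, then $w-\Hc w=c_2$ at $r=0$. In that case \eqref{sub} and \eqref{sup} are equivalent to the two viscosity properties, and test functions independent of $x$ suffice.

\begin{Lemma}\label{restrict}
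(i) Properties \eqref{sub} and \eqref{sup} are preserved by restriction to $\{t\ge t',\,\theta=\theta_0\}$, with extrema taken relative to this set.

(ii) Let $f$ be continuous on a relatively open subset of $[t_k,t_{k+1})\times\R_+\times\R\times\Theta_k$. Suppose that where $t>t_k$ and $r>0$, each $f(\cdot,\theta)$ is smooth and $\Lc f\ge0$. Then $-\Lc f\le0$ in the viscosity sense, including at $t=t_k$ and at $r=0$.
\end{Lemma}

\begin{proof}
(i) Let $\omega=|\theta-\theta_0|^2+\omega_0(t)$, where $\omega_0\ge0$ is smooth, nonincreasing and vanishes exactly on $[t',\infty)$. Then $\Lc\omega\le0$. Suppose that $w-\varphi$ has a strict local maximum on $\{\omega=0\}$ at $\xi_0$. Then $w-\varphi-j\omega$ has local maxima $\xi_j\to\xi_0$ with $w(\xi_j)\to w(\xi_0)$. At these points $\min\{-\Lc\varphi,w-\Hc w\}\le0$. This passes to the limit because $\Hc w$ is u.s.c. The proof for \eqref{sup} is symmetric.

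(ii) Let $f-\varphi$ have a strict local maximum at $\xi_0$, and let $\omega=(t-t_k)^{-1}-\log r$. Near $\xi_0$, the function $\omega$ is bounded below and $\Lc\omega\le C$. By continuity, $f-\varphi-\eps\omega$ has local maxima $\xi_\eps\to\xi_0$ with $t>t_k$ and $r>0$. At these points $\Lc\varphi\ge\Lc f-C\eps\ge-C\eps$.
\end{proof}

\subsection{Comparison}

\begin{Proposition}\label{comp}
Assume \eqref{sharp}. Let $w_1$ be u.s.c.\ and satisfy \eqref{sub} on $\Dc_k$, and let $w_2$ be l.s.c.\ and satisfy \eqref{sup}. Suppose that one of them equals $x+u(t,r,y,\theta)$, with $u$ bounded on bounded sets. If
\[
w_1-w_2\le C(\theta)\Phi\qquad\text{and}\qquad w_1^*(t_{k+1}^-,\cdot)\le x+G\le(w_2)_*(t_{k+1}^-,\cdot)
\]
for some continuous function $G(r,y,\theta)$, then $w_1\le w_2$ on $\Dc_k$.
\end{Proposition}

\begin{proof}
Set $w_1=w_2=x+G$ at $t=t_{k+1}$, which preserves semicontinuity. By Lemma \ref{restrict}(i) we may fix $\theta$.

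\emph{Step 1: comparison on a box.} Let $t_k\le t'<t''\le t_{k+1}$ and
\[
\Bc=\{t'\le t\le t'',\ x\in\R,\ 0\le r\le N,\ |y|\le2\ell\}.
\]
Let $\partial^*\Bc$ be the part of $\Bc$ where $t=t''$, $r=N$ or $|y|=2\ell$. Let $V(t,r,y)$ be smooth and nondecreasing in $r$, with $\Lc V\le0$. We claim that if $w_1\le w_2+V$ on $\partial^*\Bc$, then the same holds on $\Bc$.

The function $w_2+V$ satisfies \eqref{sup}. By our assumptions, $w_1-x$ is bounded above and $w_2-x$ is bounded below on $\Bc$. As in \cite{KI}, we take a convex combination with a strict supersolution. Let $\bar p$ be the maximum of $p$ on $\Bc$, and
\[
\varpi=x+\eps_0\sqrt{1+x^2}+\bar pr+C(1+t''-t),\qquad\text{where }\eps_0\big((\bar p+c_1)N+c_2\big)=c_2/2.
\]
Then $\varpi\ge\Hc\varpi+c_2/2$ on $\Bc$. For $C$ large we also have $-\Lc\varpi\ge1$ and $\varpi\ge w_1$.

For $0<\eps<1$ put $w_\eps=(1-\eps)(w_2+V)+\eps\varpi$, so that $-\Lc w_\eps\ge\eps$. The difference $w_1-w_\eps$ is nonpositive on $\partial^*\Bc$ and tends to $-\infty$ as $|x|\to\infty$. Suppose that its maximum $\Delta$ is positive. It is attained at some $\xi_0\notin\partial^*\Bc$.

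We check that $w_1>\Hc w_1$ at $\xi_0$. If $r>0$ at $\xi_0$, or if $w_2$ is additive, then $w_\eps\ge\Hc w_\eps+\eps c_2/2$ at $\xi_0$. Harvests do not leave $\Bc$, so at this point
\[
\Hc w_1\le\Hc w_\eps+\Delta<w_\eps+\Delta=w_1.
\]
In the remaining case $r=0$ and $w_1$ is additive, so $w_1-\Hc w_1=c_2$.

Now let $(\xi_j,\xi_j')$ maximize $w_1(\xi)-w_\eps(\xi')-\frac j2|\xi-\xi'|^2-|\xi-\xi_0|^4$ near $(\xi_0,\xi_0)$. Then $\xi_j,\xi'_j\to\xi_0$, $j|\xi_j-\xi_j'|^2\to0$ and $w_1(\xi_j)\to w_1(\xi_0)$. Since $\Hc w_1$ is u.s.c., we have $w_1>\Hc w_1$ at $\xi_j$ for large $j$. So \eqref{sub} reduces there to $-\Lc w_1\le0$. We apply \cite[Theorem 3.2]{CIL}, which is valid on locally compact sets. As $b(r)$ and $\gamma r$ are Lipschitz on $[0,N]$, subtracting the two viscosity inequalities gives
\[
\eps\le Cj|\xi_j-\xi_j'|^2+o(1),
\]
a contradiction. Letting $\eps\to0$ proves the claim.

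\emph{Step 2: a barrier in $r$.} The function
\[
\psi(r)=S(r)\int_0^r\frac{dr'}{S(r')}=r\int_0^1\vartheta^{\kappa\lambda}e^{\kappa r(1-\vartheta)}d\vartheta
\]
is smooth and increasing on $\R_+$, and $\psi/S$ has a finite positive limit at infinity. It satisfies $r\psi'+\kappa(\lambda-r)\psi=r$. Differentiating gives
\[
r\psi''+\kappa(\lambda-r)\psi'=1+\kappa\psi-\psi'=\kappa\lambda\psi/r,
\]
that is, $\Ac\psi=\eta\lambda\psi$. Hence $\chi(t,r)=e^{\eta\lambda(T-t)}(1+\psi(r))$ satisfies $\Lc\chi\le0$. By \eqref{sharp}, $\phi/\chi$ is bounded and tends to $0$ as $r\to\infty$, uniformly in $t$.

\emph{Step 3: iteration in $y$.} This step follows the classical proof of T\"acklind's theorem. Set
\[
M(t,\ell)=\sup\big\{(w_1-w_2)^+(t,x,r,y)/\chi(t,r)\;:\;x\in\R,\ r\ge0,\ |y|\le\ell\big\}.
\]
Then $M(t,\ell)\le C_1e^{\ell h(\ell)}$ for some $C_1>0$. With $\beta=4h(2\ell)$, let
\[
f(t,y)=M(t'',2\ell)+2C_1e^{2\ell h(2\ell)-2\beta\ell+\beta^2(t''-t)/2}\cosh(\beta y).
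\]
This is a positive solution of $\partial_tf+\frac12\partial^2_{yy}f=0$, so $V=\chi f$ is allowed in Step 1. We have $w_1-w_2\le V$ at $t=t''$ and at $|y|=2\ell$. By Step 2 this also holds at $r=N$ for all large $N$. Step 1 gives $w_1-w_2\le V$ for $t'\le t\le t''$ and $|y|\le2\ell$. Since $h\ge1$, we obtain
\[
M(t',\ell)\le M(t'',2\ell)+2C_1e^{-\ell}\qquad\text{whenever }t''-t'\le\frac{\ell}{8h(2\ell)}.
\]
Start from any $t$ and apply this with $\ell=2^j$ for $j=j_0,j_0+1,\dots$. By \eqref{sharp}, $\sum_j2^j/h(2^{j+1})=\infty$. So after finitely many steps we reach $t_{k+1}$, where $M=0$. Thus $M(t,2^{j_0})\le2C_1\sum_{j\ge j_0}e^{-2^j}$. As $M(t,\cdot)$ is nondecreasing, letting $j_0\to\infty$ gives $M=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Let $w\le x+C(\theta)\Phi$ be a subsolution. Suppose that $w^*\le v$ at time $t_{k+1}$, which is true for $k=n-1$. Then
\[
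w^*(t_{k+1}^-,\cdot)\le\Jc_{k+1}v=v(t_{k+1}^-,\cdot),
\]
and the right side is continuous and additive. Proposition \ref{comp}, applied to $(w^*,v)$, gives $w^*\le v$ on $\Dc_k$. We conclude by backward induction. For a supersolution we argue in the same way with the pair $(v,w_*)$.
\end{proof}

\subsection{The kernel at infinity}

For $0<r<N$, let $\tau_N$ be the first time at which $R^r$ hits $N$, and put $\Lambda_N(s,r)=S(N)\P(\tau_N\le s)$.

\begin{Lemma}\label{kernel}
(i) The function $\Lambda$ is smooth on $\R\times(0,\infty)$ and solves $\partial_s\Lambda=\Ac\Lambda$. Its derivative $\partial_s\Lambda$ is continuous on $\R\times\R_+$, nondecreasing in $r$, and positive for $s,r>0$. For each $s>0$, $\Lambda(s,r)/S(r)\to1$ as $r\to\infty$.

(ii) We have $\partial_s\Lambda(s,r)\le C_s(1+r^2)$, with $C_s$ locally bounded in $s\in(0,\infty)$.

(iii) As $N\to\infty$, $\Lambda_N\to\Lambda$ in $C^\infty_{\rm loc}(\R\times(0,\infty))$.
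\end{Lemma}

\begin{proof}
(i) We use the dual of $R$ in the sense of Siegmund \cite{Sie}. By It\^o's formula, the process $r\Ec_s^{-1}/(1-\eta rA_s)$ is, up to its explosion, a diffusion with generator
\[
\hat\Ac f=\tfrac12\gamma^2r^2f''+(\gamma^2r-b(r))f'=S^{-1}\big(\tfrac12\gamma^2r^2Sf'\big)'.
\]
The probability that it explodes by time $s$ is $F(s,r)$. By the strong Markov property and (F2), $F$ is smooth on $\R\times(0,\infty)$ and $\partial_sF=\hat\Ac F$.

Since $A_s$ has moments of all orders, $F=O(r^j)$ as $r\to0$ for every $j$, locally uniformly in $s$. By (F1) the same is true of all derivatives of $F$. We may therefore differentiate under the integral defining $\Lambda$, and no boundary term appears at $0$:
\begin{equation}\label{dL}
\partial_s\Lambda=\kappa\int_0^rS\,\partial_sF\,dr'=\eta r^2S\,\partial_rF=\Ac\Lambda.
\end{equation}
As $\partial_sF\ge0$, the function $\partial_s\Lambda$ is nonnegative, nondecreasing in $r$, and continuous up to $r=0$.

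The random variable $A_s$ is unbounded, so $\Lambda>0$ for $s,r>0$. If $\partial_s\Lambda$ vanished at such a point, it would vanish at all earlier times by the strong maximum principle. This contradicts $\Lambda>0$. Finally $F(s,r)\to1$ and $S'/S\to\kappa$ as $r\to\infty$, so $\Lambda/S\to1$.

(ii) Fix $s>0$. Let $\Sigma(r)=\log(S(r\vee\lambda)/S(\lambda))$, so that $0\le\Sigma\le\kappa(r-\lambda)^+$. On $[0,s]$ let $\beta(t)=\sin^2(\pi t/2s)$, so that $\beta'=\frac\pi s\sqrt{\beta(1-\beta)}$. The function $V=e^{\beta(t)\Sigma(r)}$ is $C^1$, is piecewise $C^2$ in $r$, and equals $1$ for $r\le\lambda$. For $r>\lambda$,
\[
\frac{(\partial_t+\Ac)V}{V}=\beta'\Sigma+\eta\lambda\beta-\frac{\gamma^2\kappa^2}2\beta(1-\beta)(r-\lambda)^2\le\eta\lambda+\frac{\pi^2}{2\gamma^2s^2}.
\]
As $V(0,\cdot)=1$, It\^o's formula and Fatou's lemma give $\E[e^{\Sigma(R_s^r)}]\le e^{\eta\lambda s+\pi^2/(2\gamma^2s)}$ for every $r$.

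When $r\to\infty$, $R^r_s$ increases to $\Ec_s/(\eta\int_0^s\Ec_tdt)$. By time reversal of $B$, this limit has the law of $1/(\eta A_s)$. Markov's inequality now yields $1-F(s,r)\le C_s/S(r)$ for $r\ge\lambda$. For such $r$, monotonicity and \eqref{dL} give
\[
\partial_s\Lambda(s,r)\le\int_r^{r+1}\partial_s\Lambda(s,r')dr'\le\eta(r+1)^2S(r+1)\big(1-F(s,r)\big)\le\eta e^\kappa C_s(r+1)^2.
\]
The case $r<\lambda$ follows by monotonicity.

(iii) By (F2), $\Lambda_N$ is a smooth solution of $\partial_s\Lambda_N=\Ac\Lambda_N$ on $\R\times(0,N)$. Optional stopping gives $\Lambda(s,r)=\E[\Lambda(s-\tau_N,N)\1_{\tau_N\le s}]$. Since $\Lambda$ is nondecreasing in $s$, for every $\eps>0$ we get
\[
\Lambda(\eps,N)\,\P(\tau_N\le s-\eps)\le\Lambda(s,r)\le\Lambda(s,N)\,\P(\tau_N\le s).
\]
By the last assertion of (i), the functions $\Lambda_N$ are locally bounded and converge pointwise to $\Lambda$. We conclude with (F1).
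\end{proof}

Since $\partial_s\Lambda$ vanishes to infinite order at $s=0$ and is monotone in $r$, the kernel $\Kc$ is continuous on $\R\times\R_+\times\R$. Moreover each function $(t,r,y)\mapsto\Kc(s-t,r,y'-y)$ is harmonic on $\R\times(0,\infty)\times\R$.

Define $\Kc_N$ like $\Kc$, with $\Lambda_N$ in place of $\Lambda$. For fixed $r>0$, part (iii) gives $|\partial_s\Lambda_N-\partial_s\Lambda|\le\eps_Ns$ on $[0,T]$, with $\eps_N\to0$. Hence, for $s\le T$ and large $N$,
\begin{equation}\label{KN}
\Kc_N(\cdot,r,\cdot)\to\Kc(\cdot,r,\cdot)\ \text{ uniformly},\qquad\Kc_N(s,r,y)\le Ce^{-y^2/2s}\ \text{ if }s>0.
\end{equation}

\subsection{Nonnegative harmonic functions}

Here $\theta$ is fixed and omitted. The next result is of Widder's type \cite{Wid} in the variable $y$ and of Murata's type \cite{Mur} in the variable $r$.

\begin{Proposition}\label{linear}
Let $H\ge0$ be continuous on $\overline{\Oc}_k$ and harmonic on $\Oc_k$, and let $G=H(t_{k+1},\cdot)$. There is a unique nonnegative Radon measure $\nu$ on $I_k$ such that $H=\Pc G+\Kc\nu$ on $\Oc_k$. It is the vague limit of $S(N)^{-1}H(t,N,y)\,dt\,dy$ as $N\to\infty$.
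\end{Proposition}

\begin{proof}
\emph{Step 1: removing the terminal value.} Along the diffusion, $H$ is a nonnegative local martingale, so $\Pc G\le H$. By (F2), $\Pc G$ is harmonic. By Fatou's lemma, its lower limit at each point of $\{t=t_{k+1},\,r>0\}$ is at least $G$. Thus $H_0=H-\Pc G$ is nonnegative and tends to $0$ at these points. Extended by zero for $t\ge t_{k+1}$, it has the mean value property. So it is harmonic for all $t>t_k$.

\emph{Step 2: stopping at level $N$.} Fix $t>t_k$ and $N$. Start the diffusion at any time $\ge t$, from any point with $0<r<N$, and stop it at $\tau_N$. Up to that time the drift of $\log R$ is bounded. By (F3), during a time $\eps$ the local martingale given by $H_0$ is dominated by a multiple of
\[
\exp\Big(C\sup_{s\le\eps}B_s^2+C\sup_{s\le\eps}W_s^2\Big),
\]
where $C$ does not depend on the starting point. This variable is integrable for small $\eps$. By the Markov property, the stopped process therefore has constant expectation at all times.

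Put $\nu_N=S(N)^{-1}H_0(s,N,y')\,ds\,dy'$. Since $\tau_N$ is independent of $W$, we obtain
\begin{equation}\label{repN}
H_0(t,r,y)=\int_{I_k}\Kc_N(s-t,r,y'-y)\,\nu_N(ds,dy').
\end{equation}

\emph{Step 3: existence.} Fix $(t,r,y)\in\Oc_k$ and $t'\in(t_k,t)$. By Lemma \ref{kernel}, for large $N$ and $s\in[t,t_{k+1}]$,
\begin{equation}\label{lower}
\Kc_N(s-t',r,y'-y)\ge c\,e^{-(y'-y)^2/2(s-t')}.
\end{equation}
Together with \eqref{repN} at time $t'$, this bounds $\nu_N$ on compact subsets of $I_k$. By \eqref{KN} and \eqref{lower}, we also have
\[
\Kc_N(s-t,r,y'-y)\le Ce^{-c(y'-y)^2}\Kc_N(s-t',r,y'-y).
\]
So the part of \eqref{repN} where $|y'-y|>\ell$ is at most $Ce^{-c\ell^2}H_0(t',r,y)$, uniformly in large $N$. Using \eqref{KN} on the remaining part, we see that every vague limit point $\nu'$ of $(\nu_N)$ satisfies $H_0=\Kc\nu'$.

\emph{Step 4: uniqueness and convergence.} Suppose that $H_0=\Kc\nu$, and let $f\in C_c(I_k)$ be nonnegative. Then
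\[
\int f\,d\nu_N=\int_{I_k}\Big(\int_{I_k}f(t,y)\frac{\Kc(s-t,N,y'-y)}{S(N)}\,dt\,dy\Big)\nu(ds,dy').
\]
By Lemma \ref{kernel}(i), the measures $S(N)^{-1}\partial_s\Lambda(s,N)ds$ on $[0,T]$ converge weakly to the Dirac mass at $0$. So the inner integral tends to $f(s,y')$. By Fatou's lemma, every limit point $\nu'$ satisfies $\nu'\ge\nu$. Now $\Kc\nu'=\Kc\nu<\infty$, and the kernel is positive at positive times, so $\nu'=\nu$. Thus $\nu$ is unique and $\nu_N\to\nu$.

It remains to see that $\Pc G$ does not contribute to the limit. By the strong Markov property,
\[
\int_{I_k}\Kc_N(s-t',r,y'-y)\frac{\Pc G(s,N,y')}{S(N)}\,ds\,dy'
=\E\big[G(R^r_{t_{k+1}-t'},y+W_{t_{k+1}-t'})\1_{\tau_N\le t_{k+1}-t'}\big].
\]
The right side tends to $0$ by dominated convergence. By \eqref{lower}, $S(N)^{-1}\Pc G(s,N,y')\,ds\,dy'$ tends vaguely to $0$.
\end{proof}

\subsection{Reduction to the linear equation}

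\begin{proof}[Proof of Proposition \ref{LS}]
Fix $\theta$, using Lemma \ref{restrict}(i). The lower bound is part of \eqref{sup}. The set $\{u>\Mc u\}$ is relatively open and contains $\{r=0\}$. By (F2), $u$ is harmonic on its intersection with $\Oc_k$.

We first show that $u(\cdot,0,\cdot)$ is a smooth solution of $\partial_tu+\frac12\partial_{yy}^2u=0$ for $t_k<t<t_{k+1}$. Suppose that $u(\cdot,0,\cdot)-\varphi$ has a strict local maximum. Then $u-\varphi-jr$ has local maxima converging to that point, along which $jr\to0$. These maxima eventually lie in $\{u>\Mc u\}$, and $|\Lc(jr)|\le Cjr$. Hence $-\partial_t\varphi-\frac12\partial^2_{yy}\varphi\le0$ in the limit. Minima are treated in the same way, and (F2) applies.

It remains to prove the upper bound at a point $\xi_0=(t,r_0,y)\in\Oc_k$ where $u=\Mc u$. Choose $r_1$ such that
\[
u(t,r_0,y)=u(t,r_1,y)+(p-c_1)(r_0-r_1)-c_2.
\]
Since $c_2>0$, we have $r_1<r_0$. Moreover
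\[
\Mc u(r_1)+(p-c_1)(r_0-r_1)\le\Mc u(r_0)=u(r_0),
\]
so $u(r_1)\ge\Mc u(r_1)+c_2$. If $r_1>0$, then $u$ is harmonic near $(t,r_1,y)$. In that case $r_1$ is an interior maximizer in $\Mc u(r_0)$, and so
\begin{equation}\label{foc}
\partial_ru(t,r_1,y)=p-c_1.
\end{equation}

With $\vartheta=r_1/r_0$, consider the function
\[
\varphi_0(t,r,y)=u(t,\vartheta r,y)+(p-c_1)(1-\vartheta)r-c_2.
\]
It is smooth near $\xi_0$, also when $r_1=0$. It satisfies $\varphi_0\le\Mc u\le u$, with equality at $\xi_0$. The operator $r^2\partial^2_{rr}$ commutes with dilations, and $\Lc p=\mu p$. For $r_1>0$ we therefore get, using \eqref{foc},
\begin{align*}
\Lc\varphi_0(\xi_0)&=\big(\vartheta b(r_0)-b(r_1)\big)\partial_ru(t,r_1,y)+(p-c_1)(1-\vartheta)b(r_0)+\mu p(r_0-r_1)\\
&=(p-c_1)\big(b(r_0)-b(r_1)\big)+\mu p(r_0-r_1).
\end{align*}
For $r_1=0$, the last expression follows directly from the heat equation at $r=0$.

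If $\varphi$ touches $u$ from above at $\xi_0$, then $\varphi-\varphi_0$ has a local minimum there. Since $|b(r_0)-b(r_1)|\le\eta r_0(r_0+\lambda)$, we conclude that
\[
-\Lc\varphi(\xi_0)\le-\Lc\varphi_0(\xi_0)\le\eta(p+c_1)\,r_0(r_0+\lambda).
\]

For a linear degenerate elliptic operator with smooth coefficients, continuous viscosity subsolutions are subsolutions in the sense of distributions \cite{HI}. Hence $\Lc u\in L^\infty_{\rm loc}(\Oc_k)$. The regularity assertions follow from the interior $L^\ell$ theory and the parabolic Sobolev embedding \cite{Lie}.
\end{proof}

We now fix the function that gives the upper bound in \eqref{sandwich}. With $s=t_{k+1}-t$ and $c_0=\mu+2\eta\lambda+\gamma^2$, let
\[
\Psi(t,r,y)=C_0(e^{c_0s}-1)(1+p)(r+r^2).
\]
We choose $C_0$, depending only on the model, so large that
\begin{align}
-\Lc\Psi&\ge\eta(p+c_1)\,r(r+\lambda),\label{P1}\\
\partial_r\Psi&\ge\big|(pe^{\mu s}-c_1)\E[\partial_rR_s^r]-(p-c_1)\big|.\label{P2}
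\end{align}
The first inequality can be achieved because $\Lc[(1+p)(r+r^2)]\le c_0(1+p)(r+r^2)$. For the second, \eqref{flow} gives
\[
\Ec_s\Big(1-2\eta r\int_0^s\Ec_tdt\Big)\le\partial_rR^r_s\le\Ec_s,
\]
so $|\E[\partial_rR_s^r]-1|\le Cs(1+r)$. The right side of \eqref{P2} is thus at most $Cs(1+p)(1+r)$.

\begin{Proposition}\label{down}
Let $u\ge0$ be continuous on $\overline{\Oc}_k\times\Theta_k$, let $G=u(t_{k+1},\cdot)$, and suppose that $x+u$ solves \eqref{E0}--\eqref{E1}. There is a family $\nu$ compatible with $G$ such that $0\le u-\Pc G-\Kc\nu\le\Psi$.
\end{Proposition}

\begin{proof}
Fix $\theta$. Let $H_j\ge0$ be the harmonic function on $(t_k,t_{k+1})\times(1/j,j)\times(-j,j)$ with terminal and lateral values $u$. By Proposition \ref{LS} and \eqref{P1}, $u$ is a supersolution and $u-\Psi$ is a subsolution of the linear equation. Hence $u-\Psi\le H_j\le u$. By (F1), a subsequence converges to a harmonic function $H\ge0$ on $\Oc_k$ with
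\begin{equation}\label{squeeze}
u-\Psi\le H\le u.
\end{equation}
Only one harmonic function satisfies \eqref{squeeze}. Indeed, the difference of two of them is bounded by $\Psi$. Since $R_s^r\le r\Ec_s$, it defines a local martingale dominated by an integrable variable, and this martingale vanishes at $t_{k+1}$.

Now let $\theta$ vary. By (F1), the functions $H(\cdot,\theta)$ extend to $t=t_k$. They are locally Lipschitz on $\{t<t_{k+1},\,r>0\}$, locally uniformly in $\theta$. If $\theta_j\to\theta$, every limit of $H(\cdot,\theta_j)$ is harmonic and satisfies \eqref{squeeze} at $\theta$, so it equals $H(\cdot,\theta)$. Hence $H$ is jointly continuous on this set.

As $\Psi$ vanishes at $t=t_{k+1}$ and at $r=0$, \eqref{squeeze} shows that $H$ extends continuously to $\overline{\Oc}_k\times\Theta_k$, with terminal value $G$. We conclude by applying Proposition \ref{linear} for each $\theta$.
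\end{proof}

\subsection{Solutions with a prescribed trace}

\begin{Proposition}\label{up}
Let $G\ge0$ be continuous, with $G\ge\Mc G$ at time $t_{k+1}$, and let $\nu$ be compatible with $G$. There is a continuous function $u$ on $\overline{\Oc}_k\times\Theta_k$ such that $x+u$ solves \eqref{E0}--\eqref{E1} and $0\le u-\Pc G-\Kc\nu\le\Psi$. In particular $u\ge0$ and $u(t_{k+1},\cdot)=G$.
\end{Proposition}

\begin{proof}
Let $H$ be the continuous extension of $\Pc G+\Kc\nu$, and let $\bar H=H+\Psi$. In this proof we call $f$ a subsolution or a supersolution if $x+f$ is one for \eqref{E0}--\eqref{E1}.

\emph{Step 1: barriers.} By the Markov property, Tonelli's theorem and (F2), each $H(\cdot,\theta)$ is harmonic. By Lemma \ref{restrict}(ii) and \eqref{P1}, $H$ is a subsolution and $-\Lc\bar H\ge0$ in the viscosity sense.

We check that $\bar H\ge\Mc\bar H$. Let $0<r'\le r$, $t_k<t<t_{k+1}$ and $s=t_{k+1}-t$. Since $R_s^{r'}\le R^r_s$ and $G\ge\Mc G$, the independence of $B$ and $W$ gives
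\[
\Pc G(t,r,y,\theta)-\Pc G(t,r',y,\theta)\ge(pe^{\mu s}-c_1)\,\E[R_s^r-R_s^{r'}]-c_2.
\]
By Lemma \ref{kernel}(i), $\Kc\nu$ is nondecreasing in $r$. Integrating \eqref{P2} from $r'$ to $r$, we find
\[
\bar H(r)-\bar H(r')\ge(p-c_1)(r-r')-c_2.
\]
By continuity, $\bar H\ge\Mc\bar H$ everywhere.

\emph{Step 2: Perron's method} (cf.\ \cite[Section 4]{CIL}). Let $\Fc$ be the set of u.s.c.\ subsolutions $f(t,r,y,\theta)$ with $H\le f\le\bar H$. Let $u$ be the u.s.c.\ envelope of their supremum.

Suppose that $u-\varphi$ has a strict local maximum at $\xi_0$. There are $f_j\in\Fc$ and local maxima $\xi_j\to\xi_0$ of $f_j-\varphi$ with $f_j(\xi_j)\to u(\xi_0)$. Since $\Mc f_j\le\Mc u$ and $\Mc u$ is u.s.c., inequality \eqref{sub} passes to the limit. So $u$ is the largest element of $\Fc$.

The function $f=\max(u,\Mc u)$ is u.s.c., and $f\le\bar H$ by Step 1. At a point where $f>\Mc f$, we have $f=u>\Mc u$. There, any function touching $f$ from above also touches $u$ from above. Hence $f\in\Fc$. This gives $u\ge\Mc u\ge\Mc u_*$, and so $u_*\ge\Mc u_*$.

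Suppose next that $\varphi$ touches $u_*$ from below at $\xi_0$ and that $\Lc\varphi(\xi_0)>0$. Then $\varphi(\xi_0)<\bar H(\xi_0)$, since otherwise $\varphi$ would touch $\bar H$ from below. For small $\eps$, the function
\[
\tilde\varphi=\varphi+\eps^4/2-|\xi-\xi_0|^4
\]
satisfies $\Lc\tilde\varphi>0$ and $\tilde\varphi\le\bar H$ on $\{|\xi-\xi_0|\le\eps\}$. It is smaller than $u$ near $\{|\xi-\xi_0|=\eps\}$. By Lemma \ref{restrict}(ii), replacing $u$ by $\max(u,\tilde\varphi)$ in this ball gives an element of $\Fc$. Then $u\ge\tilde\varphi$ near $\xi_0$, which contradicts $u_*(\xi_0)=\varphi(\xi_0)$. So $u_*$ is a supersolution.

\emph{Step 3: continuity.} Both $u$ and $u_*$ lie between $H$ and $\bar H$. They therefore tend to $G$ at $t_{k+1}$, and $u-u_*\le\Psi$. Proposition \ref{comp} with $\phi=1+r^4$ and $h=h_0$ gives $u\le u_*$. Hence $u$ is a continuous solution.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{end}

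(i) Let $x+u\in\Sc$. By \eqref{E2}, $u$ extends continuously from $\Dc_k$ to $\overline{\Oc}_k\times\Theta_k$, with terminal value $G_k$. Proposition \ref{down} gives a compatible family $\nu_k$ satisfying \eqref{sandwich}. As $r\to\infty$, $\Psi/S(r)$ tends to $0$ uniformly on bounded sets of $(t,y)$. By Proposition \ref{linear}, $\nu_k^\theta$ is therefore the stated limit.

\medskip
\noindent(ii) If $w\le w'$, the traces are clearly ordered. Conversely, suppose that they are ordered and that $w\le w'$ at time $t_{k+1}$, which is true for $k=n-1$. Then $G_k\le G'_k$, and so
\[
u\le\Pc G_k+\Kc\nu_k+\Psi\le\Pc G'_k+\Kc\nu'_k+\Psi\le u'+\Psi.
\]
Proposition \ref{comp} requires a growth bound only on the difference of the two functions. It therefore gives $w\le w'$ on $\Dc_k$, and we conclude by backward induction. The trace of $v$ is zero by \eqref{quartic}.

\medskip
\noindent(iii) Let $G=\Nc_{k+1}w-x$. This function is continuous, and the choice $e_{k+1}=0$ shows that it is nonnegative. We have $G_k=\max(G,\Mc G)$. Since $\Mc\Mc G\le\Mc G$, it follows that $\Mc G_k=\Mc G\le G_k$. Proposition \ref{up} then provides an extension of $w$. Its trace is $\nu_k$ by Proposition \ref{linear}, and it is unique by the argument of (ii). Together with (i), this gives the stated bijection.

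\medskip
\noindent(iv) We show by backward induction that the construction in (iii) can be carried out and that
\begin{equation}\label{ind}
u(t_{k+1},r,y,\theta)\le C(\theta)(1+p)(1+r^2).
\end{equation}
This bound holds at $t_n=T$. Assume it at $t_{k+1}$. A renewal shifts $r$ by a bounded amount, the orders range over a compact set, and a harvest adds at most $pr$ to the cash. So $G_k$ satisfies a bound of the same form.

By dominated convergence and $R_s^r\le r\Ec_s$, the function $\Pc G_k$ is continuous on $\overline{\Oc}_k\times\Theta_k$. It equals $G_k$ at $t_{k+1}$ and satisfies such a bound as well. The kernel $\Kc$ is continuous, so under the assumptions of (iv) the function $\Kc\nu_k$ is continuous on $\overline{\Oc}_k\times\Theta_k$ and vanishes at $t_{k+1}$. Thus $\nu_k$ is compatible with $G_k$.

Finally, $s-t_k$ is bounded away from $0$ on the compact set carrying the measures $\nu_k^\theta$. Lemma \ref{kernel}(ii) then gives $\Kc\nu_k(t_k,\cdot)\le C(\theta)(1+r^2)$. By \eqref{sandwich}, the bound \eqref{ind} holds at $t_k$. \hfill$\Box$

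\end{document}
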